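# Multinomial Logistic Regression Bandits with Merged Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multinomial logistic regression bandit of Amani and Thrampoulidis, a user answers each action in $\mathbb R^d$ with one of $K+1$ outcomes, and the agent is told which one. Logs often record less: 'show me later' and 'never show again' may both appear as 'no purchase'. We study the problem in which the outcomes are partitioned into cells and only the cell is reported. On convex decision sets, the difficulty is governed by the size $n$ of the *smallest* cell. For bounded logits, our algorithm learns all cell probabilities to uniform accuracy $\epsilon$ in $(K\log(d/\epsilon))^{O(n)}d^{2n+1}/\epsilon^2$ rounds. Order $d^{2n}/\epsilon^2$ rounds can be necessary just to find an $\epsilon$-optimal action. If any one outcome is reported separately, we obtain regret $\tilde O(\mathrm{poly}(K)\,d^{9/4}\sqrt T)$, however the others are merged. Without that outcome, or without convexity, the regret can be of order at least $d^{K/2}\sqrt T$.

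## 1 Introduction

Generalized linear bandits assume that the reward depends on the action through one linear form. Multi-index models allow several forms and can be much harder, because the forms may cancel and conceal a narrow peak of the reward. Amani and Thrampoulidis [2] introduced a multi-index bandit that escapes this difficulty. In their multinomial logit (MNL) model, the regret is linear in the dimension and polynomial in the number of outcomes, on every decision set. However, their agent sees more than the reward: it sees the outcome, and each outcome identifies one linear form. We ask how much of this information is needed.

Consider an ad with ten unpaid and eleven equally paid responses, chosen from the unit ball. If the log records only the payment, we show that the minimax regret is at least of order $d^{10}\sqrt T$ for large $T$. Now let the log flag one of the 21 responses, no matter which. The regret falls to $\tilde O(d^{9/4}\sqrt T)$, although two large groups of responses remain merged. The exponent $9/4$ does not change when more responses are added.

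**Outline.** Section 1.1 defines the problem. Section 2 develops the algorithm and its guarantees, and Section 3 gives lower bounds. Proofs that are not given in the main text appear in the appendix.

**Notation.** We write $x\cdot y$ for the inner product, $\partial_v$ for the derivative in direction $v$, and $A+B=\{\beta+\alpha:\beta\in A,\alpha\in B\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 1.1 Problem formulation

**Reward Model.** The decision set $\mathcal D\subset\mathbb R^d$ is compact. At round $t$ the agent plays $x_t\in\mathcal D$. The user selects outcome $i\in\{0,\dots,K\}$ with probability proportional to $e^{\theta^*_i\cdot x_t}$, where $\theta^*_0=0$.

The outcomes are partitioned into known cells, and **the agent observes only the cell**. Every outcome in cell $c$ pays the known revenue $\rho_c\in[0,1]$, and the cell of outcome $0$ pays nothing. Define
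$$F_c(x,\theta)=\sum_{i\in c}e^{\theta_i\cdot x},\qquad q_c(x,\theta)=\frac{F_c(x,\theta)}{\sum_{c'}F_{c'}(x,\theta)},\qquad f(x)=\sum_c\rho_c\,q_c(x,\theta^*).$$
Let $c_0$ be a smallest cell and $n=|c_0|$. Singleton cells give the model of [2]. Grouping outcomes by revenue gives ordinary bandit feedback.

**Goal.** The gap of an action $x$ is $\max_{\mathcal D}f-f(x)$. The regret $R_T$ is the expected sum of the gaps of $x_1,\dots,x_T$. We also study the number of rounds needed to find an action with a small gap.

### 1.2 Contributions

- On every convex decision set, we learn the vector $q(\cdot,\theta^*)$ uniformly, with a sample size that is polynomial in $d$ and $K$ for each fixed $n$ (Theorem 1). The vectors $\theta_i^*$ need not be separated, independent or identifiable.
- We prove regret of order $d^{9/4}\sqrt T$ for $n=1$, and $d^{(2n+1)/3}T^{2/3}$ in general, again with polynomial dependence on $K$ (Theorem 2).
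- We show that the exponent $2n+1$ in the sample size is within one of optimal. If convexity or adaptive sampling is removed, the exponent must grow linearly with $K$, even for $n=1$ (Theorem 3).

### 1.3 Related works

**MNL Regression Bandits.** The bound $\tilde O(dK\sqrt{\kappa T})$ of [2], where $\kappa$ measures nonlinearity, was improved by Zhang and Sugiyama [13] and by Lee, Yun and Jun [10]. Boudart, Gaillard and Rudi [3] obtain the leading term $\|\rho\|_2d\sqrt{KT/\kappa_*}$, with $\kappa_*$ measured at the optimum. All these works observe the outcome, which makes the log-likelihood concave. We know of no earlier analysis with merged outcomes. Polynomial approximation gives a generic reduction to linear bandits, but the degree, and hence the exponent of $d$, grows as $\epsilon\to0$.

**Nonlinear Bandits.** Huang et al. [7] prove a $\sqrt{d^pT}$ lower bound for rewards proportional to $(u\cdot x)^p$, and match it for orthogonally decomposable polynomials. Our lower bounds embed their hard family in MNL models. Rajaraman et al. [11] study general single-index rewards.

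**Coarse Labels and Positive Mixtures.** Fotakis et al. [6] study learning from coarse labels when the coarsening preserves information about the fine labels. A fixed partition need not do so. Our use of positivity descends from Gaussian quadrature: integrate the square of a function that vanishes on a given set of atoms. The same idea underlies the flat extension theory of Curto and Fialkow [4] and the moment comparisons of Wu and Yang [12]. Diakonikolas et al. [5] use positive coefficients to learn neural networks in mean square under Gaussian inputs. We need uniform accuracy on an arbitrary convex set, and we observe only ratios of sums.

## 2 An Algorithm for Merged Outcomes

**Assumption 1 (Boundedness).** For a known $S\ge1$, the parameter $\theta^*$ belongs to
$$\Theta=\{\theta:\theta_0=0,\ |\theta_i\cdot x|\le S\text{ for all }i\text{ and all }x\in\mathcal D\}.$$

This follows from the conditions $\|x\|_2\le1$ and $\|\theta^*\|_2\le S$ of [2].

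**Assumption 2 (Convexity).** The set $\mathcal D$ is convex.

By restricting to its span, we may assume that $\mathcal D$ spans $\mathbb R^d$. A constant feature is allowed.

For a tolerance $\gamma\in(0,1/2]$ chosen later and a large absolute constant $C_0$, put
$$L=\lceil C_0(KS+\log(1/\gamma))\rceil,\qquad s_0=4(K+1)L(L+1),\qquad b=Ke^SL.$$
The constants $C$ below do not depend on $\gamma$.

### 2.1 Sampling rule and least-squares estimate

The Kiefer–Wolfowitz theorem [8] provides a finitely supported distribution $\nu$ on $\mathcal D$ such that
$$\ell(x)^2\le(d+1)\,\mathbb E_{z\sim\nu}\,\ell(z)^2\qquad\text{for every affine }\ell\text{ and every }x\in\mathcal D.\tag{1}$$

The algorithm maintains a list of *anchors* in $\mathcal D$. From now on, $x_1,\dots,x_s$ denote these anchors. They define a distribution $\Pi_s$ as follows, with all draws independent.

1. Draw $w_1,\dots,w_{4n}$ uniformly from the anchors, and $w_{4n+1},\dots,w_{6n}$ from $\nu$.
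2. Set $y_1=w_1$ and $y_i=(1-\tau_i)y_{i-1}+\tau_iw_i$ for $i\ge2$, with $\tau_i$ uniform on $[0,1]$.
3. Return $y_{6n}$, which lies in $\mathcal D$ by convexity.

Write
$$\mathrm{dist}_s(\theta,\theta')^2=\mathbb E_{x\sim\Pi_s}\|q(x,\theta)-q(x,\theta')\|_2^2.$$

Given $\zeta,\delta\in(0,1)$, the agent plays
$$N=\left\lceil C\zeta^{-2}\big(Kd\log(1+8S/\zeta)+\log(2s_0/\delta)\big)\right\rceil$$
fresh draws from $\Pi_s$. It fits $q(\cdot,\theta)$ to the indicator vectors of the observed cells by least squares. The fit is over a smallest $\zeta/4$-net of $\Theta$ in the norm $\max_{i,x\in\mathcal D}|\theta_i\cdot x|$. Call the minimizer $\hat\theta_s$.

### 2.2 Confidence set around $\theta^*$

Let $\mathcal C_s=\{\theta\in\Theta:\mathrm{dist}_s(\theta,\hat\theta_s)\le\zeta\}$.

**Lemma 1 (Confidence set).** With probability at least $1-\delta$, we have $\theta^*\in\mathcal C_s$ at every stage $s\le s_0$.

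This controls an average error. To control the error at a new action, we use the following notion.

Let $A$ be a list of $K+1$ vectors with $|\beta\cdot y|\le2S$ for all $\beta\in A$ and $y\in\mathcal D$. We say that $x\in\mathcal D$ is *spanned by $x_1,\dots,x_s$ along $A$* if there are reals $a_j$ with $\sum_ja_j=1$ and $\sum_j|a_j|\le2s$ such that
$$\Big|\sum_ja_j\,\big(\beta\cdot(x-x_j)\big)\,e^{\tau\beta\cdot x_j}\Big|\le\gamma\qquad\text{for all }\beta\in A,\ \tau\in[0,1].\tag{2}$$

**Lemma 2 (Few actions are new).** For every such $A$ and every sequence $x_1,\dots,x_{s_0+1}\in\mathcal D$, there is $1\le s\le s_0$ such that $x_{s+1}$ is spanned by $x_1,\dots,x_s$ along $A$.

The next lemma is the main step.

**Lemma 3 (Prediction error).** There is a number $\Gamma=b^{Cn}d^n$ with the following property. Let $s\le s_0$, and suppose that $x$ is spanned by $x_1,\dots,x_s$ along $(\theta^*_0,\dots,\theta^*_K)$. Then, for every $\theta\in\Theta$,
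$$\|q(x,\theta)-q(x,\theta^*)\|_1\le\Gamma\,\big(\mathrm{dist}_s(\theta,\theta^*)+\gamma\big).$$

The hypothesis involves only the true parameter, while the conclusion covers every competing parameter. The agent never has to check the hypothesis.

### 2.3 Proof sketch of Lemma 3

Cross-multiplying against the smallest cell gives
$$h_c(x)=F_c(x,\theta)F_{c_0}(x,\theta^*)-F_c(x,\theta^*)F_{c_0}(x,\theta).\tag{3}$$
This is a signed sum of exponentials $e^{\omega\cdot x}$. The frequencies $\omega$ of its negative terms lie in $n$ translates of the true list $A$.

For each translate, (2) supplies a function $G_m(\omega)$ that is built from the anchors and nearly vanishes on that translate. We expand $e^{\omega\cdot x}$ so that the main terms correspond to derivatives of $h_c$ at convex combinations of at most $4n$ anchors. The remainder is dominated by squares $(G_1\cdots G_n)^2$.

These squares nearly vanish at every negative term of $h_c$, so no cancellation can hide them. They too correspond to derivatives of $h_c$, of order at most $2n$. By (1), each derivative costs a factor of order $\sqrt d$, which explains $d^n$. Appendix B gives the full proof.

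### 2.4 Uniform error bound

**Algorithm 1.** Given $\epsilon$ and $\delta$, choose any $x_1\in\mathcal D$. For $s=1,\dots,s_0$:

1. Play $N$ draws from $\Pi_s$, and compute $\hat\theta_s$ and $\mathcal C_s$.
2. Maximize $\|q(x,\theta)-q(x,\hat\theta_s)\|_1$ over $x\in\mathcal D$ and $\theta\in\mathcal C_s$. Let $x_{s+1}$ be a maximizing action.
3. If the maximum is at most $\epsilon$, or if $s=s_0$, return $\hat\theta=\hat\theta_s$.

**Theorem 1 (Uniform learning).** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2]$. With suitable $\gamma$ and $\zeta$, Algorithm 1 uses at most
$$\big(Ke^S\log(2d/\epsilon)\big)^{Cn}\;\frac{d^{2n}\,(d+\log(1/\delta))}{\epsilon^2}$$
rounds. With probability at least $1-\delta$, its output satisfies
$$\max_{x\in\mathcal D}\|q(x,\hat\theta)-q(x,\theta^*)\|_1\le\epsilon.\tag{4}$$

*Proof.* Take $\gamma=(\epsilon/2d)^{C_1K^2S}$ and $\zeta=\epsilon/(8\Gamma)$. Since $n\le K+1$,
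$$\log\Gamma\le C(1+\log C_1)K^2S\log(2d/\epsilon).$$
A large absolute constant $C_1$ therefore gives $\Gamma\gamma\le\epsilon/4$. Also $b\le(Ke^S\log(2d/\epsilon))^C$, so $s_0N$ obeys the stated bound.

Work on the event of Lemma 1. Whenever the maximum in step 2 is at most $\epsilon$, (4) holds because $\theta^*\in\mathcal C_s$.

Suppose that the maximum exceeds $\epsilon$ at all $s_0$ stages. By Lemma 2, some $x_{s+1}$ is spanned by its predecessors along the true list. Every member of $\mathcal C_s$, including $\hat\theta_s$, is within $2\zeta$ of $\theta^*$ in $\mathrm{dist}_s$. Lemma 3 then bounds the maximum at that stage by $2\Gamma(2\zeta+\gamma)\le\epsilon$, a contradiction. ∎

### 2.5 Regret bounds

Under (4), the action that is optimal for $\hat\theta$ has gap at most $2\epsilon$. When $n=1$, the estimate also makes the problem linear, up to an error of order $\epsilon^2$.

**Lemma 4 (Linearization).** Let $n=1$, let (4) hold, and take $\gamma$ as in Theorem 1. From $\hat\theta$ one can construct a linear space of functions on $\mathcal D$, of dimension at most $b^Cd^3$, that contains a function uniformly within $b^C\epsilon^2$ of $f$.

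**Theorem 2 (Regret).** Let Assumptions 1 and 2 hold, let $T\ge2$, and put $\Lambda=Ke^S\log(2dT)$. There is a policy with
$$R_T\le\Lambda^{Cn}\,d^{(2n+1)/3}\,T^{2/3}.$$
If some cell is a singleton, there is a policy with
$$R_T\le\Lambda^{C}\,d^{9/4}\sqrt T.$$

Both policies start with Algorithm 1. The first then commits to one action. The second runs a linear bandit algorithm on the space of Lemma 4. The singleton may have any revenue, including zero.

**Remark 1.** These are statistical guarantees. The least-squares fit and step 2 are non-convex problems, and we make no claim about running time. We have not optimized the power of $K$.

## 3 Discussion on $n$, Convexity and Adaptivity

The upper bounds use a small cell, a convex decision set and adaptively chosen anchors. None of the three can be dropped.

**Theorem 3 (Lower bounds).** Fix $K$. There are $c,S>0$, depending only on $K$, such that the following holds for all $d\ge6$ and $T\ge1$. In each setting below, $\mathcal D$ lies in the unit ball, and there is a prior on $\{\|\theta\|_2\le S\}$ under which every action chosen from at most $T$ observations has expected gap at least
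$$c\min\{1,\sqrt{d^k/T}\}.$$

**(a) The smallest cell: $k=2n$.** Here $K\ge2n$ and $\mathcal D$ is the unit ball. There is an unpaid cell of size $n$ and a paid cell of size $K+1-n$.

**(b) Without convexity: $k=K$.** Here $\mathcal D$ is a certain non-convex set. There is a paid singleton and an unpaid cell of size $K$.

**(c) Without adaptivity: $k=K/2$.** Here $K/2\ge3$ is an odd integer and $\mathcal D$ is the unit ball. The cells have sizes $1$, $K/2$ and $K/2$, and the $T$ sampled actions are fixed in advance.

Thus a small expected gap $\epsilon$ requires order $d^k/\epsilon^2$ rounds. In (a) and (b), summing over rounds gives worst-case regret at least $c\min\{T,\sqrt{d^kT}\}$. With observed outcomes, the same instances admit regret $\tilde O(d\sqrt T)$ for fixed $K$ and $S$ [2].

Part (a) and Theorem 1 place the worst-case exponent of $d$ in the sample size between $2n$ and $2n+1$, for every $K\ge2n$. Taking $T=d^{2n}$ also shows that a regret bound proportional to $T^{2/3}$ needs the factor $d^{2n/3}$.

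## 4 Conclusion

On convex decision sets, the smallest cell determines the polynomial cost of merging outcomes. One separately reported outcome suffices for $\sqrt T$ regret that is polynomial in $d$ and $K$. Two gaps remain. The powers of $d$ in our upper and lower bounds differ, by one in the sample size and by more in the $\sqrt T$ regret. For fixed $n\ge2$, we do not know whether $T^{2/3}$ can be replaced by $\sqrt T$ while keeping polynomial dependence on both $d$ and $K$.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
2. S. Amani, C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. arXiv:2103.11489.
3. P. Boudart, P. Gaillard, A. Rudi. Enjoying non-linearity in multinomial logistic bandits: a minimax-optimal algorithm. arXiv:2507.05306.
4. R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. Mem. Amer. Math. Soc., 1996.
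5. I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
6. D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. COLT, 2021.
7. B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.
8. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
9. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
10. J. Lee, S.-Y. Yun, K.-S. Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. arXiv:2310.18554.
11. N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
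12. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.
13. Y.-J. Zhang, M. Sugiyama. Online (multinomial) logistic bandit: improved regret and constant computation cost. NeurIPS, 2023.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Condition on the earlier stages. The set $\Theta$ is a ball of radius $S$ in a $Kd$-dimensional normed space, so the net has at most $(1+8S/\zeta)^{Kd}$ points. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence some net point is within $\zeta/2$ of $\theta^*$ in $\mathrm{dist}_s$.

Fix a net point $\theta$ and put $D=\mathrm{dist}_s(\theta,\theta^*)$. For an action $x$ with observed indicator vector $Y$, define
$$Z=\|Y-q(x,\theta)\|_2^2-\|Y-q(x,\theta^*)\|_2^2.$$
Then $\mathbb EZ=D^2$. Moreover, $|Z|\le2\sqrt2\,\|q(x,\theta)-q(x,\theta^*)\|_2\le4$, so $\mathbb EZ^2\le8D^2$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/s_0$ the empirical mean of $Z$ is within $D^2/2+\zeta^2/16$ of $D^2$ for all net points. The minimizer then has $D^2\le3(\zeta/2)^2+\zeta^2/4=\zeta^2$. A union bound over stages finishes the proof. ∎

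### A.2 Proof of Lemma 2

We use the determinant argument of [1], with the features
$$\phi(y)=\big((\beta\cdot y/2S)^l\big)_{\beta\in A,\ 0\le l\le L}\in[-1,1]^k,\qquad k=(K+1)(L+1).$$
Put $V_s=4^{-L}I+\sum_{j\le s}\phi(x_j)\phi(x_j)^\top$.

Suppose that $\phi(x_{s+1})^\top V_s^{-1}\phi(x_{s+1})>1$ for all $1\le s\le s_0$. Then the determinant at least doubles each time, and
$$2^{s_0}4^{-Lk}\le\det V_{s_0+1}\le(s_0+2)^k.$$
As $s_0=4kL$, this says $4^L\le s_0+2$, which is false for large $C_0$. So the quadratic form is at most $1$ for some $x=x_{s+1}$.

Put $a'_j=\phi(x_j)^\top V_s^{-1}\phi(x)$ and $r=4^{-L}V_s^{-1}\phi(x)$. Then
$$\phi(x)=\sum_ja'_j\phi(x_j)+r,\qquad\sum_j(a_j')^2+4^L\|r\|_2^2\le1.$$
A constant coordinate of $\phi$ shows that $|1-\sum_ja'_j|\le2^{-L}$. Add $1-\sum_ja_j'$ to $a'_1$. The resulting coefficients $a_j$ sum to $1$, satisfy $\sum_j|a_j|\le\sqrt s+1\le2s$, and reproduce each coordinate of $\phi(x)$ within $2^{1-L}$.

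Fix $\beta$ and $\tau$, and let $g(w)=(\beta\cdot x-2Sw)e^{2S\tau w}$. This function vanishes at $w=\beta\cdot x/2S$. It is bounded by $6Se^{4S}$ on the complex disk $|w|\le2$, so its $l$-th Taylor coefficient is at most $6Se^{4S}2^{-l}$ in absolute value. Treating the terms with $l\le L$ and $l>L$ separately gives
$$\Big|\sum_ja_j\,g(\beta\cdot x_j/2S)\Big|\le6Se^{4S}(2s+5)2^{-L}\le\gamma.$$
This is (2). ∎

## B Proof of Lemma 3

A *signed sum* is a function $h(x)=\sum_{\omega\in\Omega}\sigma_\omega e^{\omega\cdot x}$, where $\Omega$ is a list of at most $2(K+1)^2$ vectors, $\sigma_\omega=\pm1$, and $|\omega\cdot y|\le2S$ on $\mathcal D$.

Given $s\le s_0$ anchors, define
$$J(h)=\sup|\partial_{v_1}\cdots\partial_{v_l}h(y)|.$$
The supremum is over $0\le l\le2n$, all $v_i\in\mathcal D-\mathcal D$, and all convex combinations $y$ of at most $4n$ anchors.

### B.1 Necessary lemmas

Fix $x\in\mathcal D$ and coefficients with $\sum_ja_j=1$ and $\sum_j|a_j|\le2s$. Fix also vectors $\alpha_1,\dots,\alpha_M$ with $|\alpha_m\cdot y|\le S$ on $\mathcal D$. For $\tau\in[0,1]$, define two functions of $\omega$:
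$$I_m(\tau)=\sum_ja_j\,e^{\tau\alpha_m\cdot(x-x_j)}\,e^{\tau\omega\cdot x_j},$$
$$G_m(\tau)=\sum_ja_j\,e^{\tau\alpha_m\cdot(x-x_j)}\,\big((\omega-\alpha_m)\cdot(x-x_j)\big)\,e^{\tau\omega\cdot x_j}.$$
We call $\tau$ the *time* of such a factor, and also of a factor $e^{\tau\omega\cdot y}$. For $\omega\in\Omega$, all these factors are bounded by $b^C$.

**Lemma 5 (Expansion).** We have $e^{\omega\cdot x}=H(\omega)+R(\omega)$, where $H$ and $R$ are integrals of products against positive measures of mass at most $4^M$. The measures depend only on $M$, and the times in each product sum to $1$.

- A product in $H$ consists of $M$ factors $I$ and fewer than $M$ factors $G$.
- A product in $R$ consists of $G_1(\tau_1)\cdots G_M(\tau_M)$ with every $\tau_m\le1/M$, fewer than $M$ factors $I$, and a factor $e^{\tau\omega\cdot x}$.

*Proof.* Put $u=\omega\cdot x$. We have $I_m(0)=1$ and $G_m=uI_m-\partial_\tau I_m$. Integrating the derivative of $e^{-\tau u}I_m(\tau)$ gives Duhamel's formula:
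$$e^{\tau u}=I_m(\tau)+\int_0^\tau G_m(\tau')\,e^{(\tau-\tau')u}\,d\tau'.\tag{5}$$

Write $e^u$ as a product of $M$ copies of $e^{u/M}$. Repeatedly apply (5) to the first remaining exponential factor, taking $m$ to be one more than the number of $G$ factors already present. Stop when no exponential factor remains, which gives a product in $H$. Stop also when there are $M$ factors $G$, which gives a product in $R$.

Each step preserves the total time and multiplies the mass by at most $2$. It creates only times that are at most $1/M$. Every branch stops in fewer than $2M$ steps. ∎

**Lemma 6 (Positivity).** Let $B$ be a list of $n$ vectors with $|\alpha\cdot y|\le S$ on $\mathcal D$. Let $h$ be a signed sum whose negative terms have frequencies in $A+B$. If $x$ is spanned by the anchors along $A$, then
$$|h(x)|\le b^{Cn}\big(J(h)+\gamma\big).$$

*Proof.* Use Lemma 5 with $M=2n$ and the coefficients in (2). Let $\alpha_1,\dots,\alpha_n$ enumerate $B$, and set $\alpha_{n+m}=\alpha_m$.

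*Step 1: products that correspond to derivatives.* Let $W(\omega)$ be a product of at most $4n$ factors of the forms $I$, $G$ or $e^{\tau\omega\cdot x_1}$. Suppose that its times sum to $1$ and that it has at most $2n$ factors $G$. Expanding $W$ gives a combination of terms
$$(\omega\cdot v_1)\cdots(\omega\cdot v_l)\,e^{\omega\cdot y},$$
with $l$, $v_i$ and $y$ as in the definition of $J(h)$. The coefficients do not depend on $\omega$, and their absolute values sum to at most $b^{Cn}$. Summing such a term against $\sigma$ gives $\partial_{v_1}\cdots\partial_{v_l}h(y)$. Hence
$$\Big|\sum_\omega\sigma_\omega W(\omega)\Big|\le b^{Cn}J(h).\tag{6}$$
In particular, $|\sum_\omega\sigma_\omega H(\omega)|\le b^{Cn}J(h)$.

*Step 2: the remainder.* A product in $R$ has absolute value at most $b^{Cn}(P^2+Q^2)$, where
$$P=\prod_{m=1}^nG_m(\tau_m),\qquad Q=\prod_{m=n+1}^{2n}G_m(\tau_m).$$
The two are treated identically, so consider $P$. Since every $\tau_m\le1/(2n)$, the number $\tau=1-2\sum_{m\le n}\tau_m$ is nonnegative. The function
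$$W=P^2e^{\tau\omega\cdot x_1}\ge e^{-2S}P^2$$
therefore satisfies (6).

At a frequency $\omega=\beta+\alpha_m$ with $\beta\in A$, condition (2) gives
$$|G_m(\tau_m)|=e^{\tau_m\alpha_m\cdot x}\Big|\sum_ja_j\big(\beta\cdot(x-x_j)\big)e^{\tau_m\beta\cdot x_j}\Big|\le e^S\gamma.$$
Thus $W\le b^{Cn}\gamma$ at every negative term of $h$. It follows that
$$\sum_\omega W(\omega)=\sum_\omega\sigma_\omega W(\omega)+2\sum_{\sigma_\omega=-1}W(\omega)\le b^{Cn}\big(J(h)+\gamma\big).$$
Consequently $\sum_\omega|R(\omega)|\le b^{Cn}(J(h)+\gamma)$. The lemma follows from $h(x)=\sum_\omega\sigma_\omega(H(\omega)+R(\omega))$. ∎

**Lemma 7 (Derivatives from samples).** Every signed sum satisfies
$$J(h)\le b^{Cn}d^n\big(\|h\|_{L^2(\Pi_s)}+\gamma\big).$$

*Proof.* Let $\bar h$ be the polynomial obtained by truncating each exponential at degree $L$. For $l\le2n$ and $v_i\in\mathcal D-\mathcal D$, we have on $\mathcal D$
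$$|\partial_{v_1}\cdots\partial_{v_l}(h-\bar h)|\le2(K+1)^2(4S)^le^{4S}2^{l-L}\le\gamma.\tag{7}$$
It therefore suffices to bound $J(\bar h)$ in terms of $\|\bar h\|_{L^2(\Pi_s)}$.

A polynomial $g$ of degree at most $L$ on $[0,1]$ satisfies the classical Markov and Nikolskii inequalities
$$\|g'\|_\infty\le2L^2\|g\|_\infty,\qquad\|g\|_\infty\le(L+1)\|g\|_{L^2}.$$
Let $\Sigma$ be convex and $y\in\Sigma$. Any $v\in\Sigma-\Sigma$ has the form $(w-y)-(w'-y)$ with $w,w'\in\Sigma$. Applying Markov's inequality on the two segments gives, for multivariate $g$ of degree at most $L$,
$$\sup_\Sigma|\partial_vg|\le4L^2\sup_\Sigma|g|.\tag{8}$$

Fix anchors $w_1,\dots,w_{4n}$ and a point $y$ in their convex hull. By (1), every linear $\ell$ and every $v\in\mathcal D-\mathcal D$ satisfy
$$\ell(v)^2\le4(d+1)\,\mathbb E_{z\sim\nu}\,\ell(z-y)^2.$$
Let $z_1,\dots,z_{2n}$ be independent draws from $\nu$, and let $\Sigma$ be the convex hull of the $w_i$ and the $z_i$. Apply the last inequality to each direction in turn, and then use (8):
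$$|\partial_{v_1}\cdots\partial_{v_l}\bar h(y)|^2\le(8d)^l\,\mathbb E|\partial_{z_1-y}\cdots\partial_{z_l-y}\bar h(y)|^2\le b^{Cn}d^{2n}\,\mathbb E\sup_\Sigma\bar h^2.$$

The map $(\tau_2,\dots,\tau_{6n})\mapsto y_{6n}$ of Section 2.1 is onto $\Sigma$ and affine in each variable separately. Nikolskii's inequality, applied to each variable, gives
$$\sup_\Sigma\bar h^2\le(L+1)^{12n}\,\mathbb E_\tau\,\bar h(y_{6n})^2.$$
Finally, $\Pi_s$ selects the fixed tuple of anchors with probability at least $s^{-4n}\ge b^{-Cn}$. ∎

### B.2 Completing the proof of Lemma 3

The function $h_c$ in (3) satisfies the hypotheses of Lemma 6 with $A=(\theta_i^*)_{i=0}^K$ and $B=(\theta_i)_{i\in c_0}$. Lemmas 6 and 7 give
$$|h_c(x)|\le b^{Cn}d^n\big(\|h_c\|_{L^2(\Pi_s)}+\gamma\big).$$

Use a star for quantities evaluated at $\theta^*$, and write $F=\sum_cF_c$. Since $h_c=FF^*(q_cq^*_{c_0}-q^*_cq_{c_0})$, we have
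$$\|h_c\|_{L^2(\Pi_s)}\le b^C\,\mathrm{dist}_s(\theta,\theta^*).$$
In the other direction, $q$ is the normalization of the vector $(F_c/F_{c_0})_c$, whose entries sum to at least $1$. Therefore
$$\|q-q^*\|_1\le2\sum_c\Big|\frac{F_c}{F_{c_0}}-\frac{F^*_c}{F^*_{c_0}}\Big|\le2e^{2S}\sum_c|h_c|.$$
Combining the three displays proves the lemma. ∎

## C Proofs of Lemma 4 and Theorem 2

### C.1 Proof of Lemma 4

Let $c_0=\{i_0\}$, and put $\omega_i=\theta_i^*-\theta^*_{i_0}$. Define
$$E_c(x)=\sum_{i\in c}e^{\omega_i\cdot x}=\frac{q_c(x,\theta^*)}{q_{c_0}(x,\theta^*)},\qquad E=\sum_cE_c\ge1.$$
Define $\hat\omega_i$, $\hat E_c$, $\hat E$ and $\hat f$ from $\hat\theta$ in the same way. Every cell probability is at least $e^{-2S}/(K+1)$, so (4) gives $|E_c-\hat E_c|\le b^C\epsilon$.

The function $h=E-\hat E$ is a signed sum, and $\gamma\le\epsilon$. By (7), and by (8) with $\Sigma=\mathcal D$,
$$|\partial_v\partial_{v'}h|\le b^C\epsilon\quad\text{on }\mathcal D,\qquad v,v'\in\mathcal D-\mathcal D.\tag{9}$$

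Choose new anchors greedily, each not spanned by its predecessors along the known list $(\hat\omega_i)$. By Lemma 2, this stops with $s\le s_0$ anchors that span every $x\in\mathcal D$. Fix corresponding coefficients $a_j(x)$.

Use Lemma 5 with $M=4$ and all $\alpha_m=0$. For $\tau\le1/4$, let $W(\omega)=G_1(\tau)^2e^{(1-2\tau)\omega\cdot x_1}$. Then
$$\sum_iW(\omega_i)-\sum_iW(\hat\omega_i)=\sum_{j,j'}a_j(x)a_{j'}(x)\,\big(\partial_{x-x_j}\partial_{x-x_{j'}}h\big)\big(\tau x_j+\tau x_{j'}+(1-2\tau)x_1\big).$$
The right side is at most $b^C\epsilon$ by (9), and $W(\hat\omega_i)\le e^{2S}\gamma^2$ by (2). Since $W\ge0$, we get $|G_m(\tau)|\le b^C\sqrt\epsilon$ at every $\omega_i$. Each product in $R$ contains four such factors, so
$$|e^{\omega_i\cdot x}-H(\omega_i)|\le b^C\epsilon^2.$$

Let $\mathcal V$ be spanned by the products of a monomial of degree at most $7$ in $a_1(x),\dots,a_s(x)$ and a monomial of degree at most $3$ in $x$. This space is known to the agent, and its dimension is at most $(s+1)^7(d+1)^3$. As a function of $x$, each $H(\omega_i)$ belongs to $\mathcal V$. Hence every $E_c$ is within $b^C\epsilon^2$ of $\mathcal V$.

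Finally,
$$f-\hat f=\frac{\sum_c(\rho_c-\hat f)E_c}{E}.$$
The numerator is at most $b^C\epsilon$ in absolute value, because $\sum_c(\rho_c-\hat f)\hat E_c=0$. Replacing the denominator by $\hat E$ therefore changes the fraction by at most $b^C\epsilon^2$. The required space is the span of $\hat f$ and the spaces $\frac{\rho_c-\hat f}{\hat E}\,\mathcal V$. ∎

### C.2 Completing the proof of Theorem 2

Run Algorithm 1 with $\delta=1/T$. Its failure contributes at most $1$ to the regret. If a value of $\epsilon$ chosen below exceeds $1/2$, the claimed bound already follows from $R_T\le T$.

Committing to a maximizer of $\hat f$ gives
$$R_T\le\Lambda^{Cn}d^{2n+1}\epsilon^{-2}+2\epsilon T+1.$$
Taking $\epsilon=(d^{2n+1}/T)^{1/3}$ proves the first bound.

For $n=1$ we use the following result [9, Proposition 5.1]. Consider $m$ arms with known features in $\mathbb R^k$ and rewards in $[0,1]$, whose means are within $\xi$ of a linear function of the features. Phased elimination then has expected regret at most
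$$C\big(\sqrt{kT\log(mT)}+\xi T\sqrt k\log T\big).$$

The function $f$ is $2S$-Lipschitz in the norm with unit ball $\mathrm{conv}(\mathcal D\cup-\mathcal D)$. Restricting to a net of at most $(1+2ST)^d$ actions thus costs at most $2$ in regret. Lemma 4 supplies $k\le\Lambda^Cd^3$ and $\xi\le\Lambda^C\epsilon^2$. Hence
$$R_T\le\Lambda^C\big(d^3\epsilon^{-2}+d^2\sqrt T+d^{3/2}\epsilon^2T\big).$$
Take $\epsilon^2=d^{3/4}/\sqrt T$. ∎

## D Proof of Theorem 3

In this appendix, constants may depend on $K$. We specify logits up to a common shift, which is then removed so that $\theta_0=0$.

### D.1 A hidden direction

**Lemma 8.** Let $p\ge2$ be an integer, and let $\psi(z)$ be an analytic curve of positive probability vectors on the cells. Suppose that, for some $a>0$,
$$\psi(z)=\psi(0)+O(z^p),\qquad\rho\cdot\psi(z)=\rho\cdot\psi(0)+az^p+O(z^{p+1}).$$
Let the actions form the unit ball of $\mathbb R^r$, where $r\ge2$. Let the feedback have law $\psi(\eta\,u\cdot x)$, with $u$ uniform on the unit sphere. Choose $\eta>0$ so that
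$$\Delta:=a\eta^p=c\min\{1,\sqrt{r^p/T}\},$$
where $c$ is small enough in terms of $\psi$. Then any action $\hat x$ chosen from at most $T$ observations has expected gap at least $\Delta/5$.

*Proof.* For small $c$, the remainder in the reward is at most $\Delta/10$. Comparison with the action $u$ shows that the gap of $x$ is at least
$$\Delta\big(4/5-(u\cdot x)^p\big).\tag{10}$$

Let $P_u$ be the law of the interaction. Let $P_0$ be its law when all feedback is drawn from $\psi(0)$. We have $\mathrm{KL}(\psi(0)\|\psi(z))\le Cz^{2p}$, and the average of $(u\cdot x)^{2p}$ over $u$ is at most $(p/r)^p$. By the chain rule,
$$\mathbb E_u\,\mathrm{KL}(P_0\|P_u)\le C\Delta^2Tr^{-p}\le Cc^2.$$
For small $c$, Pinsker's inequality bounds the average total variation distance by $1/10$.

Under $P_0$, the action $\hat x$ is independent of $u$. Under the true model, therefore,
$$\mathbb E(u\cdot\hat x)^p\le\mathbb E(u\cdot\hat x)^2\le1/r+1/10\le3/5.$$
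Now apply (10). ∎

### D.2 Completing the proof of Theorem 3

Throughout, $z=\eta\,u\cdot x$, and $\mathsf T_l$ is the Chebyshev polynomial of degree $l$.

**Part (a).** In a cell of size $m$, use the logits $\xi_jz$, where $\xi_j=\cos((2j-1)\pi/2m)$ for $1\le j\le m$. The average of $\mathsf T_l$ over these nodes is $0$ for $1\le l<2m$ and $-1$ for $l=2m$.

The paid cell has size greater than $n$. The two sets of nodes thus have the same moments through order $2n-1$, and the paid cell has the larger moment of order $2n$. The ratio of the paid to the unpaid average of $e^{\xi_jz}$ is therefore $1+a'z^{2n}+O(z^{2n+1})$, with $a'>0$.

Give the paid cell revenue $1$. Lemma 8 applies with $p=2n$ and $r=d$, and $\|\theta\|_2\le1$ for small $c$.

**Part (b).** Let $r\ge2$ be the largest integer with $(r+1)(r+2)/2\le d$. Padding with zeros if necessary, take
$$\mathcal D=\Big\{\tfrac1{\sqrt3}\big(1,\ x,\ (x_ix_j)_{i\le j}\big):x\in\mathbb R^r,\ \|x\|_2\le1\Big\},$$
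where subscripts denote coordinates.

Let $\xi_j$ and $w_j>0$ be the nodes and weights of the $K$-point Gauss–Hermite rule for the standard normal law. This rule is exact through degree $2K-1$, and it underestimates the moment of order $2K$ by $K!$.

Give the paid outcome revenue $1$ and logit $0$. Give the unpaid outcomes the logits $\log w_j+\xi_jz-z^2/2$. These are linear functions on $\mathcal D$, with parameter norm bounded in terms of $K$ alone. Their exponentials sum to
$$1-\frac{K!}{(2K)!}z^{2K}+O(z^{2K+1}).$$
Lemma 8 applies with $p=2K$, and $r^{2K}\ge c\,d^K$.

**Part (c).** Let $p=K/2$, and let $\xi_1,\dots,\xi_p$ be the roots of $\mathsf T_p-1/2$, which are real. Since $p$ is odd, their negatives are the roots of $\mathsf T_p+1/2$. By Newton's identities, the two lists have equal power sums below order $p$. Summing $\mathsf T_p$ over each list shows that the first has the larger power sum of order $p$.

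Use a cell with logits $\xi_jz$ and revenue $1$, a cell with logits $-\xi_jz$ and revenue $0$, and a singleton with logit $0$ and revenue $1/2$. The reward is $1/2+az^p+O(z^{p+1})$ with $a>0$. Choose $\Delta$ as in Lemma 8, with $r=d$. Then (10) holds.

Changing the sign of $z$ swaps the two large cells, so $\psi(z)-\psi(-z)=O(z^p)$. Because the sampled actions do not depend on $u$,
$$\mathbb E_u\,\mathrm{KL}(P_u\|P_{-u})\le C\Delta^2Td^{-p}.$$
For small $c$, the average total variation distance between $P_u$ and $P_{-u}$ is at most $1/10$. Since $p$ is odd, pairing $u$ with $-u$ gives $\mathbb E(u\cdot\hat x)^p\le1/10$. By (10), the expected gap is at least $7\Delta/10$. ∎
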